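# Copula Stability with Multidimensional Unobserved Heterogeneity in Difference-in-Differences Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula stability delivers bounds on counterfactual distributions in difference-in-differences designs. We ask which outcome models with several unobservables it admits. Let the untreated outcome be a fixed, nonconstant, nondecreasing and lower semicontinuous function of several inputs, each rescaled over time by its own increasing schedule. Let the inputs have a time-invariant joint law with treatment, and a density that is positive exactly on a connected open set. Some population with nonrandom selection satisfies copula stability for all schedules if and only if the function is series–parallel, that is, a nest of maxima and minima in which each input appears once. If the function is instead continuous and strictly increasing, stability under all sufficiently small rescalings of one input makes the outcome independent of treatment. We also settle the linear factor model with finitely many nonproportional loadings in an open half-space. With finite means, copula stability with monotone selection is attainable if and only if no period's loading is a nonnegative combination of the others.

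## 1. Introduction

Wages, test scores and college attendance depend on several unobserved attributes, and the rewards to these attributes move separately over time. A difference-in-differences (DiD) study of such an outcome needs an identifying assumption that survives these movements. The changes-in-changes (CiC) model of Athey and Imbens (2006) sets them aside by working with a scalar unobservable.

Ghanem, Kédagni and Mourifié (2023), henceforth GKM, assume instead that the copula between the untreated outcome and group membership is constant over time. Their condition names no outcome model and allows mass points. Their Example 5 shows that it can hold with two unobservables: a child attends college if either parent's wealth clears a threshold, the thresholds move, and the latent copula is Archimedean. The example invites a question. Which outcome models with several unobservables does copula stability admit?

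We answer it for monotone technologies whose inputs are rescaled separately over time and have a density that is positive exactly on a connected open set. Stability under all rescalings is compatible with nonrandom selection precisely when the technology is built from Roy maxima and Leontief minima, with each input used once (Theorem 1). These technologies can generate any smooth copula with interior selection probabilities. For every other technology, such stability makes the outcome independent of treatment. Thus "clear either hurdle" and "clear both hurdles" are admissible, whereas "clear two hurdles out of three" is not. For continuous, strictly increasing technologies, the negative conclusion needs only arbitrarily small rescalings of one input (Theorem 2).

A researcher may need stability only for the few price vectors that occurred. We therefore also study linear factor models with finitely many nonproportional loadings in an open half-space. With finite means and monotone selection, stability is attainable exactly when the loadings are in convex position (Theorem 3). Heterogeneous linear trends violate this condition as soon as there are three periods, while heterogeneous quadratic trends never do. In the linear-trend model with positive monotone selection and overlap, stability across two pre-treatment periods implies that CiC understates the average treatment effect on the treated (Corollary 3).

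Section 2 sets up the model and gives the characterization. Section 3 treats factor models, and Section 4 concludes. All proofs are in the Appendix.

### Related Literature

The closest result is GKM's Example 5, a sufficient condition for one binary technology with two inputs. We know of no earlier necessary and sufficient condition on the technology. Sun and Tchetgen Tchetgen (2025) allow high-dimensional confounding in CiC, but require that one monotone map carry the conditional outcome distribution across periods for every value of the confounder. Torous, Gunsilius and Rigollet (2024) treat several observed outcomes. Hounyo (2026) takes copula stability as given and studies inference.

Our question is in the spirit of Roth and Sant'Anna (2023), who ask when parallel trends holds for all transformations of the outcome, and of Ghanem, Sant'Anna and Wüthrich (2022), who ask when it holds for all selection mechanisms in a class.

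We borrow several tools. The combinatorial step uses the characterization of read-once Boolean functions due to Gurvich (1977); see also Karchmer et al. (1993). Max–min descriptions of systems are standard in reliability theory (Dukhovny and Marichal, 2008). For a pure maximum, our existence problem is that of distorting a multivariate distribution function, studied by Morillas (2005) and, for Archimedean copulas, by McNeil and Nešlehová (2009). Our construction for general nests adapts the nesting idea of McFadden (1978). Theorem 3 uses the known link between comonotonicity and additivity of rank-dependent functionals (Schmeidler, 1986; Cheung, 2010), and moment conditions for projections of the kind used in tomography (Logan and Shepp, 1975).

## 2. Analytical Framework and Main Results

Let $D\in\{0,1\}$ denote group membership, with $q=\mathbb P(D=0)\in(0,1)$ and $p=1-q$. Let $Y_{t0}$ be the untreated potential outcome in period $t$. Treatment begins in period 1. We write $F_X$ and $Q_X$ for the distribution and quantile functions of $X$.

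### 2.1. Model and Assumptions

**Definition 1.** A *horizontal copula* is a function $C:[0,1]\to[0,q]$ with $C(0)=0$ and $C(1)=q$ such that $C(v)$ and $v-C(v)$ are nondecreasing. It *represents* $Y$ if
$$\mathbb P(Y\le y,\,D=0)=C(F_Y(y))\quad\text{for all }y.$$
*Copula stability* holds across a set of periods if one horizontal copula represents $Y_{t0}$ in each of them.

This is GKM's identifying condition. If $F_Y$ is continuous, then $C$ is unique and $1-C'(v)=\mathbb P(D=1\mid F_Y(Y)=v)$ almost everywhere. The copula $C(v)=qv$ corresponds to independence of $Y$ and $D$.

We consider the model
$$Y_{t0}=G\big(a_{t1}(U_{t1}),\dots,a_{tk}(U_{tk})\big),\qquad k\ge2. \tag{2.1}$$
The *technology* $G:\mathbb R^k\to\mathbb R$ is nonconstant, nondecreasing and lower semicontinuous. It may be continuous, discrete or mixed. Each *schedule* $a_{tj}$ is an increasing bijection of $\mathbb R$, and we abbreviate the right side of (2.1) by $G(a_t(U_t))$.

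**Assumption 1 (Time invariance).** For every $t$, $(U_t,D)$ has the same law as a fixed pair $(U,D)$.

**Assumption 2 (Multidimensional heterogeneity).** $U$ has a Lebesgue density that is positive on a connected open set $\Omega\subseteq\mathbb R^k$ and zero elsewhere.

We maintain Assumption 1 throughout and call the law of $(U,D)$ a *population*. Assumption 2 allows any amount of correlation but excludes comonotone inputs. Comonotone inputs are increasing functions of one scalar, so they satisfy copula stability for every technology.

A copula that represents $Y$ also represents any nondecreasing function of $Y$. Our positive results therefore continue to hold when the outcome passes through a time-varying wage floor or is rounded.

**Definition 2.** A population is *stable* for $G$ if copula stability holds across periods 0 and 1 for every choice of $(a_0,a_1)$. It is *selected* if $G(a(U))$ is not independent of $D$ for some $a$.

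The common copula is allowed to depend on $(a_0,a_1)$. The next definition describes how two inputs interact; $e_i$ is the $i$th unit vector.

**Definition 3.** Inputs $i\ne j$ act *in series* if, for some $x$ and some $r,s>0$,
$$G(x+re_i+se_j)>\max\{G(x+re_i),\,G(x+se_j)\}.$$
They act *in parallel* if, for some $x$ and some $r,s>0$,
$$G(x)<\min\{G(x+re_i),\,G(x+se_j)\}.$$
The technology is *series–parallel* if
$$G(x)=\Phi\big(\phi_1(x_1),\dots,\phi_k(x_k)\big),$$
where each $\phi_j:\mathbb R\to[-\infty,\infty]$ is nondecreasing and $\Phi$ is a formula in $\max$ and $\min$ that uses each argument exactly once.

Two inputs act in series when reaching some outcome level takes an improvement in both. They act in parallel when an improvement in either suffices.

### 2.2. Main Characterization Result

**Theorem 1.** *For any technology $G$, the following are equivalent.*

1. *Some population satisfying Assumption 2 is both stable for $G$ and selected.*
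2. *No two inputs act both in series and in parallel.*
3. *$G$ is series–parallel.*
4. *For every infinitely differentiable horizontal copula $C$ with $0<C'<1$ on $[0,1]$, there is a population in which $C$ represents $G(a(U))$ for every $a$, and $U$ has a smooth positive density on $\mathbb R^k$ in each group.*

A technology therefore supports either every such copula or only the independence copula.

The obstruction is simple to describe. Suppose that inputs $i$ and $j$ act in both ways. Suitable schedules make the outcome reveal whether both inputs are low, and others make it reveal whether at least one is low. Probabilities obey inclusion–exclusion in each group, and a nonlinear $C$ cannot respect this identity. The main work is to show that there is no other obstruction.

For binary outcomes, changing schedules is the same as moving thresholds. Call a Boolean function *read-once* if it has an AND/OR formula in which no variable appears twice.

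**Corollary 1.** *Let $Y_{t0}=f(1\{U_{t1}>c_{t1}\},\dots,1\{U_{tk}>c_{tk}\})$, where $f$ is a nonconstant monotone Boolean function. Some selected population satisfying Assumption 2 obeys copula stability for all thresholds if and only if $f$ is read-once.*

**Example 1 (Hurdles).** GKM's college example is the OR of two hurdles. It remains admissible if the child must also pass an entrance exam. A rule requiring two of three criteria is not admissible: the first two act in series when the third fails, and in parallel when it is met.

**Example 2 (Roy choice among Leontief sectors).** The technology $\max\{\min(x_1,x_2),\min(x_3,x_4)\}$ is series–parallel. Adding a third sector that pays $\min(x_2,x_3)$ destroys the property. Inputs 2 and 3 then act in series when $x_1$ and $x_4$ are low, and in parallel when they are high.

### 2.3. Small Changes in Schedules

The proof of necessity in Theorem 1 uses schedules that are close to step functions. For strictly increasing technologies, such as additive or Cobb–Douglas ones (in logs), small smooth changes are enough.

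**Theorem 2.** *Let $G$ be continuous and strictly increasing in each argument, and let Assumption 2 hold. Fix $\epsilon\in(0,1)$ and an integer $n\ge1$. Suppose that copula stability holds between*
$$G(U)\quad\text{and}\quad G(U_1+b(U_1),U_2,\dots,U_k)$$
*for every smooth, compactly supported $b$ with $\|b\|_{C^n}<\epsilon$. Then $G(U)$ is independent of $D$.*

Under nonrandom selection, some arbitrarily small change in the return to one skill therefore violates copula stability. The theorem does not say that every change does.

### 2.4. Selection Rules and Mass Points

A series–parallel technology leaves the copula free, but it leaves little freedom in who is treated.

**Proposition 1.** *Let $G=\Phi(x_1,\dots,x_k)$, with $\Phi$ as in Definition 3. In a stable population satisfying Assumption 2, the law of $U$ and the copula $C$ of $G(U)$ determine $\mathbb P(D=1\mid U)$.*

The admissible selection rules are thus indexed by a function of one variable. In the Roy model with independent skills, they can be written down.

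**Corollary 2.** *Let $G(x)=\max_jx_j$ and let $U$ be uniform on $(0,1)^k$.*

*(a) The population is stable if and only if $\mathbb P(D=1\mid U)$ is a function of the product $U_1\cdots U_k$.*

*(b) Let $0<v_1<v_2<1$. If the copulas $C$ and $\tilde C$ of two such stable populations agree on an interval just below $v_1$ and on an interval just above $v_2$, then*
$$\sup_{v\in[v_1,v_2]}|C(v)-\tilde C(v)|\le\frac{v_2}{k!}\Big(\frac12\log\frac{v_2}{v_1}\Big)^k .$$

Part (b) bears on GKM's bounds. A mass point covering the ranks from $v_1$ to $v_2$ hides $C$ on that interval, and this is why their counterfactual is only partially identified. Copula stability alone leaves a gap as large as the smaller of the two groups' shares of the mass point.

For example, a mass point covering ranks 0.04 to 0.08 and split evenly between the groups leaves a gap of 0.02. With three independent skills, and ranks observed on both sides of the mass point, part (b) reduces the gap to less than 0.0006. This is an identification statement that relies on derivatives of the observed distributions. We make no claim about estimation.

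## 3. Linear Factor Models with Multiple Periods

We now fix a finite set of $T\ge2$ periods and consider
$$Y_{t0}=\lambda_t'U_t. \tag{3.1}$$
Additive time effects do not affect the copula and are omitted.

**Assumption 3 (Loadings).** No two loadings are proportional, and there is a vector $e$ with $\lambda_t'e>0$ for all $t$.

The second condition holds for positive skill prices, and for any model with a unit fixed effect. We call selection *monotone* if $\mathbb P(D=1\mid Y_{t0})$ is a monotone and nonconstant function of $Y_{t0}$. Equivalently, $C$ is concave or convex, and is not linear.

**Theorem 3.** *Under Assumption 3, the following are equivalent.*

1. *Some population satisfying Assumption 2 and $\mathbb E|U|<\infty$ obeys copula stability across the $T$ periods, with monotone selection.*
2. *No $\lambda_t$ is a nonnegative linear combination of the other loadings.*

*When these conditions hold, the population can be chosen with $U$ bounded and $\mathbb P(D=1\mid U)$ bounded away from 0 and 1.*

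Necessity has a welfare interpretation. If $C$ is concave, the control group's mean is $\int_0^1 Q_{Y_{t0}}(v)C'(v)\,dv/q$. This is a generalized Gini welfare index of the pooled distribution, from the class that GKM use to evaluate policies. Such an index strictly rewards the averaging of outcomes that rank people differently. A group mean is linear and cannot do so.

**Example 3 (Heterogeneous trends).** With two factors, one of any three loadings lies between the other two. Copula stability with monotone selection can then hold for two periods but never for three. This covers $Y_{t0}=\alpha+\beta t+\varepsilon_t$ whenever $U_t=(\alpha+\varepsilon_t,\beta)$ satisfies the assumptions. The loadings $(1,t,t^2)$, by contrast, satisfy condition 2 for any number of periods.

**Remark 1.** Neither monotone selection nor finite means can be dropped. Let $\theta>1$ and let $Z$ be a standard normal vector independent of $D$. The population $U=\theta^DZ$ obeys copula stability for all nonzero loadings, but selection is not monotone.

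Next let $U=\theta^DS$ with $S_j=Z_j^{-2}$. For positive loadings, $\lambda'S$ is distributed as $(\sum_j\sqrt{\lambda_j})^2S_1$, so copula stability holds. After this normalization, the likelihood ratio between the groups is $\sqrt\theta\exp\{-(\theta-1)/2y\}$, which is increasing. Here the means are infinite.

The argument for necessity also signs the bias. Let $\Gamma=F_{Y_{00}|D=1}\circ Q_{Y_{00}|D=0}$ be the pre-treatment rank mapping. The value that CiC assigns to $\mathbb E[Y_{10}\mid D=1]$ is
$$\mu^{CiC}=\int_0^1Q_{Y_{10}|D=0}(v)\,d\Gamma(v).$$

**Corollary 3.** *In model (3.1) with periods $t\le1$, let Assumptions 2 and 3 hold, let $\mathbb E|U|<\infty$, and let $\mathbb P(D=1\mid U)$ be bounded away from 0 and 1. Suppose that copula stability holds across the pre-treatment periods, and that $\mathbb P(D=1\mid Y_{00})$ is nondecreasing and nonconstant.*

*(a) If some pre-treatment loading is a nonnegative combination of the other loadings, with positive weight on $\lambda_1$, then $\mu^{CiC}>\mathbb E[Y_{10}\mid D=1]$.*

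*(b) If $\lambda_1$ is a nonnegative combination of the pre-treatment loadings, then $\mu^{CiC}<\mathbb E[Y_{10}\mid D=1]$.*

With heterogeneous linear trends, $\lambda_0=(\lambda_{-1}+\lambda_1)/2$, so part (a) applies. Exact agreement of the two pre-treatment copulas then implies that the assumption fails in period 1.

## 4. Conclusion

Copula stability admits multidimensional heterogeneity of a specific kind. Under our support condition, it can withstand arbitrary separate rescalings of the inputs, with nonrandom selection, only for series–parallel technologies. In linear factor models with finite means and monotone selection, it requires the realized loadings to be in convex position. In each case the condition is also sufficient for a suitable population to exist. Whether the population in a given application has the required selection rule remains a substantive assumption.

## Appendix A. Proofs of the Main Results

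### A.1. Two Auxiliary Results

**Lemma A.1.** *Let Assumption 2 hold, let $\lambda$ and $\eta$ be linearly independent, and suppose $0<\mathbb P(\lambda'U>y)<1$. For every $z$, the symmetric difference of $\{\lambda'U>y\}$ and $\{\eta'U>z\}$ has positive probability.*

*Proof.* Since $\Omega$ is connected, it meets the hyperplane $\lambda'u=y$. Since $\Omega$ is open, it meets this hyperplane at a point where $\eta'u\ne z$. Near that point the indicator of the second event is constant, while that of the first takes each value on a nonempty open set. ∎

**Lemma A.2.** *If a population is stable for $G$, there is a continuous $C$ on $[0,1]$ with $C(0)=0$ and $C(1)=q$ such that*
$$\mathbb P(A,\,D=0)=C(\mathbb P(A)) \tag{A.1}$$
*for every event $A=\{G(a(U))\le y\}$. The identity passes to pointwise limits of indicators.*

*Proof.* Horizontal copulas are 1-Lipschitz. By stability, any two such events satisfy
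$$|\mathbb P(A,D=0)-\mathbb P(B,D=0)|\le|\mathbb P(A)-\mathbb P(B)|,$$
and the same holds if either is the empty or the sure event. So $\mathbb P(A,D=0)$ is a 1-Lipschitz function of $\mathbb P(A)$, which we extend to $[0,1]$. The last claim follows by dominated convergence. ∎

### A.2. Proof of Theorem 1

#### (1) implies (2)

Take a stable population satisfying Assumption 2, and suppose that $i$ and $j$ act both in series and in parallel. We show that the population is not selected. For real $c_i,c_j$, put $E=\{U_i\le c_i\}$ and $F=\{U_j\le c_j\}$.

Take $x,r,s$ from the definition of acting in series, and a level $y$ strictly between the two sides of that inequality. Define
$$b(u)=x+r1\{u_i>c_i\}e_i+s1\{u_j>c_j\}e_j .$$
Then $\{G(b(U))\le y\}=E\cup F$. Each coordinate $b_l$ is a bounded, nondecreasing, left-continuous function of $u_l$. The schedules
$$a^n_l(z)=n\int_{z-1/n}^zb_l(w)\,dw+\frac{z-n}{n^2}$$
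converge to $b_l(z)$, and satisfy $a_l^n(z)\le b_l(z)$ once $n\ge z$. Monotonicity and lower semicontinuity of $G$ give $1\{G(a^n(u))\le y\}\to1\{G(b(u))\le y\}$ for every $u$.

Thus (A.1) holds for $E\cup F$. Sending one threshold to $-\infty$ shows that it holds for $E$ and for $F$. The same construction, applied to the inequality for acting in parallel, gives it for $E\cap F$.

Given $v\in(0,1)$, choose the thresholds so that $\mathbb P(E)=\mathbb P(F)=v$. By Lemma A.1, $\delta=\mathbb P(E\setminus F)>0$. Inclusion–exclusion gives
$$2C(v)=C(v-\delta)+C(v+\delta).$$
The continuous function $\gamma(v)=C(v)-qv$ satisfies the same identity and vanishes at 0 and 1. If its maximum were positive, the identity would fail at its largest maximizer. The same applies to $-\gamma$. Hence $C(v)=qv$, and $G(a(U))$ is independent of $D$ for every $a$.

#### (2) implies (3)

We prove this for all nondecreasing $G:\mathbb R^k\to[-\infty,\infty]$, by induction on $k$. The case $k=1$ is trivial, so let $k\ge2$.

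Let $f$ be a nonconstant monotone Boolean function. A *minterm* is a minimal set of variables that forces $f=1$ when they are set to 1. A *maxterm* is a minimal set that forces $f=0$ when they are set to 0. Every minterm meets every maxterm. The set $V(f)$ of variables on which $f$ depends is the union of the minterms, and also the union of the maxterms. We use the following result.

> **Gurvich's theorem** (Gurvich, 1977; Karchmer et al., 1993). A nonconstant monotone Boolean function is read-once if and only if every minterm meets every maxterm in exactly one variable.

Below, *disjunction* and *conjunction* mean $g_1\vee g_2$ and $g_1\wedge g_2$ for nonconstant functions of disjoint sets of variables. In a disjunction, any variable of $g_1$ shares a maxterm with any variable of $g_2$. In a conjunction, they share a minterm.

*Step 1: each level set has one threshold per input.* Fix a real $y$ and an input $i$. For $z\in\mathbb R^{k-1}$, let $I(z)=\{x_i:G(x_i,z)>y\}$. Suppose that $I(z)$ is neither empty nor $\mathbb R$.

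If $j$ does not act in parallel with $i$, raising $z_j$ leaves $I(z)$ unchanged, because any enlargement would exhibit the parallel inequality. If $j$ does not act in series with $i$, lowering $z_j$ leaves $I(z)$ unchanged, because any shrinkage would exhibit the series inequality.

By (2), at least one of these moves is available for each $j$. Any two such points $z$ can therefore be moved to a common point. Hence there is a half-line $I_i$ with $I(z)\in\{\emptyset,I_i,\mathbb R\}$ for all $z$. Applying this to every input,
$$1\{G(x)>y\}=f_y\big(1\{x_1\in I_1\},\dots,1\{x_k\in I_k\}\big)$$
for a monotone Boolean function $f_y$ and half-lines that depend on $y$.

Evaluating at points whose coordinates are large in absolute value shows that $f_y\le f_{y'}$ when $y\ge y'$. The distinct nonconstant $f_y$ thus form a finite chain $f^1\le\dots\le f^m$. We set $V(f^0)=V(f^{m+1})=\emptyset$.

Define two graphs on the inputs. In $\mathcal S$, join two inputs if they share a minterm of some $f^l$. In $\mathcal P$, join them if they share a maxterm of some $f^l$. An edge of $\mathcal S$ is a pair acting in series, and an edge of $\mathcal P$ is a pair acting in parallel. So the graphs have no common edge. It follows that $|M\cap N|\le1$ for any minterm $M$ and any maxterm $N$ of any two members of the chain. By Gurvich's theorem, every $f^l$ is read-once.

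*Step 2: two facts about the chain.*

(a) If $f\le f'$ are members and $M$ is a minterm of $f$, then $M\cap V(f')$ is a minterm of $f'$.

Indeed, $M$ contains a minterm $M'$ of $f'$. Given $i\in M\cap V(f')$, take a maxterm $N$ of $f'$ containing $i$. Then $M\cap N=\{i\}$ and $N$ meets $M'$, so $i\in M'$.

(b) If $f\le f'\le f''$ are members, then $V(f)\cap V(f'')\subseteq V(f')$.

Indeed, for a minterm $M$ of $f$, fact (a) shows that $M\cap V(f'')$ and its subset $M\cap V(f')\cap V(f'')$ are both minterms of $f''$. So they are equal.

*Step 3: if $f^l=g_1\vee g_2$ is a disjunction and $V(g_2)\cap V(f^{l-1})=\emptyset$, then $\mathcal S$ is disconnected.* Color $V(g_2)$ blue. Color $V(g_1)$ and all variables of $f^1,\dots,f^{l-1}$ red. By (b) this is consistent, and every minterm of $f^1,\dots,f^l$ is monochromatic.

Suppose that the variables of $f^1,\dots,f^n$ have been colored with this property, where $l\le n<m$. Write $f^{n+1}$ as an OR of one or more terms on disjoint variables, each of which is a single variable or a conjunction. By (b), the variables of $f^{n+1}$ that are already colored belong to $V(f^n)$.

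Suppose that a term $h_1\wedge h_2$ contains a red variable $i$ and a blue variable $j$. Take a red minterm of $f^n$ containing $i$, and a blue one containing $j$. By (a), each of them restricts to a minterm of this term, and so meets both $V(h_1)$ and $V(h_2)$. We obtain a red $i'\in V(h_1)\cap V(f^n)$ and a blue $j'\in V(h_2)\cap V(f^n)$.

These two variables share a minterm of $f^{n+1}$. They also share a maxterm of $f^n$, which is the disjunction of its red and blue parts. This is impossible. So the coloring extends in a way that makes every term of $f^{n+1}$ monochromatic. Continue up to $f^m$, and color any remaining input red. No edge of $\mathcal S$ joins the two colors.

Exchanging 0 and 1 reverses the chain and exchanges minterms with maxterms. This gives the dual statement: if $f^l=h_1\wedge h_2$ is a conjunction and $V(h_2)\cap V(f^{l+1})=\emptyset$, then $\mathcal P$ is disconnected.

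*Step 4: one of the graphs is disconnected.* Suppose that both are connected. Some member then has at least two variables, and by duality we may assume that some member is a disjunction. Let $f^l=g_1\vee g_2$ be the first.

By Step 3, both $V(g_1)$ and $V(g_2)$ meet $V(f^{l-1})$. Hence $f^{l-1}$ has at least two variables, and must be a conjunction $h_1\wedge h_2$. By the dual statement, both $V(h_1)$ and $V(h_2)$ meet $V(f^l)$.

We now have two partitions of $V(f^{l-1})\cap V(f^l)$, each into two nonempty parts. Some pair is separated by both partitions. That pair is an edge of both graphs, a contradiction.

*Step 5: induction.* Suppose that no edge of $\mathcal S$ joins a nonempty proper set $J$ of inputs to its complement. Put
$$G_1(x_J)=\inf_{x_{J^c}}G(x),\qquad G_2(x_{J^c})=\inf_{x_J}G(x).$$
Clearly $G\ge\max(G_1,G_2)$. If $G(x)>y$, then either $f_y\equiv1$ or $x$ satisfies a minterm of $f_y$, which lies in $J$ or in $J^c$. In both cases $\max(G_1(x_J),G_2(x_{J^c}))\ge y$. So $G=\max(G_1,G_2)$.

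Each of $G_1$ and $G_2$ is a pointwise limit of sections of $G$. Since Definition 3 uses strict inequalities, both inherit (2), and the induction hypothesis applies. If $\mathcal P$ is disconnected, the same argument with suprema and maxterms gives $G=\min(G_1,G_2)$.

#### (3) implies (4)

View $\Phi$ as a binary tree. Almost surely, each event $\{G(a(U))\le y\}$ equals
$$A(c)=\big\{\Phi(1\{U_1>c_1\},\dots,1\{U_k>c_k\})=0\big\}$$
for some $c\in[-\infty,\infty]^k$, provided $U$ has a density. We construct densities $m_d$ for the measures $\mathbb P(U\in\cdot\,,D=d)$ such that (A.1) holds for every $A(c)$.

Call a smooth positive function *regular* if each of its partial derivatives, of any order, is bounded in absolute value by a constant times the function. Products of regular functions are regular. We construct regular $m_0$ and $m_1$ by induction on the number of leaves.

For one leaf, let $H$ be the logistic distribution function and take
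$$m_0=C'(H)H',\qquad m_1=(1-C'(H))H'.$$
Both are regular, and (A.1) holds.

For a larger tree, choose two sibling leaves and merge them. Let $m_d(z,s)$ be the densities for the smaller tree, where $s$ is the merged leaf. Suppose first that the siblings are joined by a maximum. For $\sigma>0$, put
$$K(x_1,x_2)=-\sigma\log\big(e^{-x_1/\sigma}+e^{-x_2/\sigma}\big),$$
$$\tilde m_d(z,x_1,x_2)=H'\Big(\frac{x_2-x_1}{\sigma}\Big)\,\Big(\frac{m_d}{\sigma}+\partial_sm_d\Big)\big(z,K(x_1,x_2)\big).$$
Choose $\sigma$ so small that $|\partial_sm_d|\le m_d/(2\sigma)$ for both $d$. Then $m_d/\sigma+\partial_sm_d$ is regular. All derivatives of $K$ of positive order are bounded, so $\tilde m_d$ is regular.

With $w=H((x_2-x_1)/\sigma)$, we have $\partial_1K=w$, $\partial_2K=1-w$ and $\partial_1\partial_2K=w(1-w)/\sigma$. Hence, for almost every $z$, $\tilde m_d$ is the mixed derivative in $(x_1,x_2)$ of $\int_{-\infty}^{K(x_1,x_2)}m_d(z,s)\,ds$. Since $K\to-\infty$ when either argument does,
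$$\int_{-\infty}^{c_1}\!\int_{-\infty}^{c_2}\tilde m_d(z,x_1,x_2)\,dx_2\,dx_1=\int_{-\infty}^{K(c_1,c_2)}m_d(z,s)\,ds .$$
This extends to infinite $c_1,c_2$ by monotone convergence. In particular, total masses are preserved.

The identity says that, jointly with $z$ and $D$, the indicator $1\{x_1>c_1\text{ or }x_2>c_2\}$ has the same law under $\tilde m$ as $1\{s>K(c_1,c_2)\}$ has under $m$. So (A.1) for the smaller tree implies (A.1) for the larger one. If the siblings are joined by a minimum, apply the same construction to $-s$, $-x_1$ and $-x_2$.

#### (4) implies (1)

Take $C(v)=qv+\eta v(1-v)$ with $\eta>0$ small. The population in (4) is stable and satisfies Assumption 2. Since $G$ is nonconstant and monotone, $v=\mathbb P(G(U)\le y)$ lies in $(0,1)$ for some $y$. Since $C(v)\ne qv$, the population is selected. ∎

### A.3. Proof of Corollary 1

Apply Theorem 1 to $G(x)=f(1\{x_1>0\},\dots,1\{x_k>0\})$. A schedule enters only through the threshold $a_{tj}^{-1}(0)$. If $f$ is read-once, $G$ is series–parallel, with infinite constants $\phi_j$ for any unused inputs. Conversely, condition (2) implies that no minterm and maxterm of $f$ share two variables, so Gurvich's theorem applies. ∎

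### A.4. Proof of Theorem 2

The level sets of $G$, and of each perturbation of $G$, are Lebesgue null by strict monotonicity. So $G(U)$ has a unique copula $C$, and $C$ must represent every perturbed outcome.

Fix $v\in(0,1)$ and $y$ with $\mathbb P(G(U)\le y)=v$. By connectedness, $G(u)=y$ for some $u\in\Omega$. Raising the first coordinate slightly and lowering the second gives $\tilde u\in\Omega$ with $G(\tilde u)=y$ and $\tilde u_1>u_1$.

Choose smooth nonnegative functions $b,\tilde b$ with disjoint compact supports, such that $b(u_1)>0$ and $\tilde b(\tilde u_1)>0$. For small $r$ and $s$, let
$$A(r,s)=\big\{G\big(U_1+rb(U_1)+s\tilde b(U_1),U_2,\dots,U_k\big)\le y\big\}.$$
Because the supports are disjoint,
$$1_{A(r,s)}+1_{A(0,0)}=1_{A(r,0)}+1_{A(0,s)}.$$

The function $\alpha(r)=\mathbb P(A(r,0))-v$ is continuous. For $r>0$ the event $A(r,0)$ is contained in $A(0,0)$, and the difference contains a nonempty open subset of $\Omega$ near $u$. So $\alpha(r)<0$, and likewise $\alpha(r)>0$ for $r<0$. Thus $\alpha$ covers a neighborhood of zero. The same holds for $\beta(s)=\mathbb P(A(0,s))-v$.

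Taking expectations of the indicator identity, with and without the factor $1-D$, gives
$$C(v+\alpha+\beta)+C(v)=C(v+\alpha)+C(v+\beta)$$
for all small $\alpha,\beta$. A continuous solution of this equation is affine near $v$. Since $v$ was arbitrary, $C(v)=qv$ on $[0,1]$. ∎

### A.5. Proofs of Proposition 1 and Corollary 2

*Proposition 1.* The variable $G(U)$ has a continuous distribution, so the function in Lemma A.2 is its copula $C$. Taking $a_j(z)=z-c_j$ and $y=0$ gives (A.1) for every $A(c)$ with $c\in\mathbb R^k$.

In the multilinear expansion of the Boolean function $\Phi$, the product of all $k$ variables has coefficient $\pm1$. This follows by induction from $g_1\wedge g_2=g_1g_2$ and $g_1\vee g_2=g_1+g_2-g_1g_2$. Hence the alternating sum of $1_{A(c)}$ over the corners $c$ of a half-open box equals $\pm1\{U\in\text{box}\}$. So $\mathbb P(U\in\text{box},D=0)$ is determined by $C$ and the law of $U$. ∎

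*Corollary 2.* Stability is equivalent to
$$\mathbb P(U\le c,\,D=0)=C(c_1\cdots c_k)\quad\text{on }[0,1]^k$$
for some function $C$. Taking $c=(v,1,\dots,1)$ shows that any such $C$ is a horizontal copula.

If $\mathbb P(D=0\mid U)=\pi(U_1\cdots U_k)$, the identity holds with $C(v)=v\,\mathbb E[\pi(vU_1\cdots U_k)]$. Conversely, suppose that it holds, and put $S_j=-\log U_j$. The measure $\mathbb P(S\in\cdot\,,D=0)$ has a survival function that depends only on $\sum_js_j$. So does its density, which is, up to sign, the mixed distributional derivative. Dividing by the density $e^{-\sum_js_j}$ of $S$ proves (a).

For (b), the same change of variables gives
$$C(e^{-s})=\int_s^\infty\frac{(r-s)^{k-1}}{(k-1)!}\,\pi(e^{-r})\,e^{-r}\,dr,\qquad 0\le\pi\le1.$$
So $\delta(s)=C(e^{-s})-\tilde C(e^{-s})$ has a locally Lipschitz derivative of order $k-1$, and $|\delta^{(k)}|\le v_2$ almost everywhere on $[-\log v_2,-\log v_1]$. Its derivatives of orders $0,\dots,k-1$ vanish at both endpoints. Taylor's formula from the nearer endpoint gives the bound. ∎

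### A.6. Proof of Theorem 3

Label the periods $1,\dots,T$. Write $X_t=\lambda_t'U$, $F_t=F_{X_t}$, $Q_t=Q_{X_t}$ and $R_t=F_t(X_t)$. By Assumption 3, the loadings are pairwise linearly independent.

**Lemma A.3.** *Let $U$ satisfy Assumption 2 and have finite mean. Let $\kappa$ be bounded, nondecreasing and nonconstant on $(0,1)$, and put $\rho_t=\int_0^1Q_t(v)\kappa(v)\,dv$. If $\lambda_s=\sum_{t\ne s}w_t\lambda_t$ with $w_t\ge0$, then $\rho_s<\sum_{t\ne s}w_t\rho_t$.*

*Proof.* Each $R_t$ is uniform, and
$$\sum_{t\ne s}w_t\rho_t-\rho_s=\sum_{t\ne s}w_t\,\mathbb E\big[X_t\{\kappa(R_t)-\kappa(R_s)\}\big].$$
Up to an additive constant and a null set, $\kappa$ is an integral of the functions $1\{v>\tau\}$ against a nonzero finite measure on $(0,1)$. The events $A_t=\{R_t>\tau\}$ and $A_s=\{R_s>\tau\}$ have the same probability. Therefore
$$\mathbb E[X_t(1_{A_t}-1_{A_s})]=\mathbb E\big[\,|X_t-Q_t(\tau)|\,1_{A_t\triangle A_s}\big],$$
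which is positive by Lemma A.1. ∎

#### (1) implies (2)

After relabeling the groups if necessary, $\kappa=1-C'$ is nondecreasing and nonconstant. Copula stability gives $\rho_t=\mathbb E[X_tD]=\lambda_t'\mathbb E[UD]$ for all $t$. If (2) failed, this linearity would contradict Lemma A.3.

#### (2) implies (1)

Rescale the loadings so that $\lambda_t'e=1$; this does not affect the copulas. We find a law for $U$, a nondecreasing nonconstant $\kappa$, and a bounded function $\ell$ such that
$$\mathbb E[\ell(U)\mid X_t]=\kappa(R_t)\quad\text{for all }t. \tag{A.2}$$
This suffices. For small $\eta>0$, the selection rule $\mathbb P(D=1\mid U)=p+\eta\{\ell(U)-\mathbb E\ell(U)\}$ is bounded away from 0 and 1. It makes $\mathbb P(D=1\mid X_t)$ the same monotone, nonconstant function of $R_t$ in every period.

Let $\mathcal G$ be the finite-dimensional space of tuples $g=(g_1,\dots,g_T)$ of polynomials of degree at most $T$ such that $g_t(0)=0$ and
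$$\sum_tg_t(\lambda_t'u)=0\quad\text{for all }u.$$
Taking $u=ze$ shows that $\sum_tg_t(z)=0$. For any law of $U$ with bounded support, define
$$L_g(\tau)=\sum_t\int_\tau^1g_t(Q_t(v))\,dv.$$

*Step 1: a discrete law.* By (2) and Farkas's lemma, there are vectors $d_t$ with $\lambda_t'd_t=1$ and $\lambda_s'd_t\le0$ for $s\ne t$. For $t,n\in\{1,\dots,T\}$, put $z_{tn}=n+t\sqrt\epsilon$. Place mass $1/(2T^2)$ on each of the two points $z_{tn}e$ and $z_{tn}e+\epsilon d_t$.

For small $\epsilon$, every loading ranks these $T^2$ pairs in the same order, and the pairs do not interlace. Let $\tau_{tn}\in(0,1)$ be the mass of the pairs below pair $(t,n)$, plus $1/(2T^2)$.

The pairs above $(t,n)$ contribute zero to $L_g(\tau_{tn})$, by the definition of $\mathcal G$. Within pair $(t,n)$, the larger value of $X_s$ is $z_{tn}$ for $s\ne t$, and $z_{tn}+\epsilon$ for $s=t$. Hence
$$\frac{2T^2}{\epsilon}L_g(\tau_{tn})=\frac{g_t(z_{tn}+\epsilon)-g_t(z_{tn})}{\epsilon}\longrightarrow g_t'(n)\qquad(\epsilon\to0),$$
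uniformly on the unit sphere of $\mathcal G$.

If $g\ne0$, the numbers $g_t'(n)$ are not all zero, because each $g_t'$ has degree below $T$. Since $\sum_tg_t'(n)=0$, one of them is negative. By compactness of the sphere, we can fix $\epsilon$ so that
$$\min_{t,n}L_g(\tau_{tn})<0\quad\text{for every }g\in\mathcal G\setminus\{0\}. \tag{A.3}$$
We also take $\epsilon$ small enough that $|\epsilon d_t|<1$ and that all values of the $X_t$ lie in $(0,T+1)$.

*Step 2: a density and the function $\kappa$.* Let $B=\max_t|\lambda_t|$ and $J=[-2B,\,T+1+2B]$, and define the bounded convex open set
$$\Omega=\{ze+w:\ |z|<T+2+2B,\ |w|<1\}.$$
Spread each atom uniformly over a small ball in $\Omega$, and mix in a small amount of the uniform law on $\Omega$. The resulting density $m$ is bounded above and bounded away from zero on $\Omega$.

Under weak convergence with bounded supports, quantile functions converge boundedly almost everywhere. So for a close enough approximation, (A.3) still holds and every $Q_s(\tau_{tn})$ lies in $(0,T+1)$. From now on $U$ has density $m$.

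By (A.3), no $g$ makes all the numbers $L_g(\tau_{tn})$ positive. Gordan's theorem of the alternative then gives weights $w_{tn}\ge0$, not all zero, with $\sum_{t,n}w_{tn}L_g(\tau_{tn})=0$ for all $g\in\mathcal G$. Put $\kappa(v)=\sum_{t,n}w_{tn}1\{v>\tau_{tn}\}$. This function is nondecreasing and nonconstant, and
$$\sum_t\mathbb E[g_t(X_t)\kappa(R_t)]=0\quad\text{for all }g\in\mathcal G. \tag{A.4}$$

*Step 3: reduction to a projection problem.* For a bounded function $\psi$ with bounded support, let $\Pi_t\psi$ be the density of the image of $\psi(u)\,du$ under $u\mapsto\lambda_t'u$. Regard $R_t$ as a function of $u$, and define
$$r_t=\Pi_t\big[\{\kappa(R_t)-\kappa(R_1)\}\,m\big].$$
If $\psi$ is bounded, vanishes outside $\Omega$ and satisfies $\Pi_t\psi=r_t$ for all $t$, then $\ell=\kappa(R_1)+\psi/m$ satisfies (A.2). It remains to find such a $\psi$.

On $\Omega$ we have $|X_t-X_1|<2B$. Each $\kappa(F_t(y))$ equals 0 for $y\le0$ and equals $\sum w_{tn}$ for $y\ge T+1$. So $r_t$ is bounded and supported in $J$. Moreover $\int r_t=0$, and (A.4) gives $\sum_t\int g_tr_t=0$ for all $g\in\mathcal G$.

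*Step 4: matching moments.* Consider the linear map that sends a bounded $\psi$, supported in $\{|u|\le1/2\}$, to the moments of orders $0,\dots,T$ of $\Pi_1\psi,\dots,\Pi_T\psi$. A linear functional that vanishes on its range is a tuple of polynomials with $\sum_tg_t(\lambda_t'u)=0$ on this ball, and hence everywhere. Such a tuple is an element of $\mathcal G$ plus constants.

By Step 3, all these functionals vanish on the moments of $(r_t)$. Those moments are therefore attained by some $\psi_0$. The functions $h_t=r_t-\Pi_t\psi_0$ are bounded, are supported in $J$, and have vanishing moments of orders $0,\dots,T$.

*Step 5: correcting one projection at a time.* Let $H_t$ be the $(T-1)$-fold antiderivative of $h_t$ from $-\infty$. The vanishing moments imply that $H_t$ is supported in $J$.

Write $u=ze+w$ with $\lambda_t'w=0$, so that $z=\lambda_t'u$. Define $\Psi_t(u)=H_t(z)\chi_t(w)$, where $\chi_t$ is smooth, is supported in $\{|w|\le1/2\}$, and is scaled so that $\Pi_t\Psi_t=H_t$. Then $\Psi_t$ has compact support in $\Omega$ and bounded weak derivatives up to order $T-1$.

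For $s\ne t$, choose $\xi_{ts}$ with $\lambda_s'\xi_{ts}=0$ and $\lambda_t'\xi_{ts}=1$. Put
$$\psi_t=\Big(\prod_{s\ne t}\partial_{\xi_{ts}}\Big)\Psi_t .$$
Integration by parts gives $\Pi_s(\partial_\xi\Psi)=(\lambda_s'\xi)(\Pi_s\Psi)'$. Hence $\Pi_t\psi_t=h_t$, and $\Pi_s\psi_t=0$ for $s\ne t$. The function $\psi=\psi_0+\sum_t\psi_t$ has the required properties. ∎

### A.7. Proof of Corollary 3

The common pre-treatment copula $C$ is concave and nonlinear, and $C'$ is bounded away from zero. In every pre-treatment period, the rank mapping is
$$\Gamma(v)=\frac{C^{-1}(qv)-qv}{p},$$
which is convex, nonlinear and Lipschitz.

The law of $U$ given $D=0$ satisfies Assumption 2. Apply Lemma A.3 to this law with $\kappa=\Gamma'$. For $t\le0$ we have $\rho_t=\lambda_t'\mathbb E[U\mid D=1]$, while $\rho_1=\mu^{CiC}$.

In case (a), the lemma gives $\rho_s<\sum_{t\ne s}w_t\rho_t$ for a pre-treatment period $s$, with $w_1>0$. Subtracting the corresponding equality for the true means gives $\mu^{CiC}>\lambda_1'\mathbb E[U\mid D=1]$. In case (b), the lemma with $s=1$ gives the reverse inequality. ∎
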